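# The minimal control effort of generalized Nash equilibrium seeking for multi-integrator systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone aggregative games with local and coupled constraints. The players are integrators of order $r$ and learn about the game only at the strategies they play. We determine, up to a factor depending only on $r$, the dimension-free worst-case control effort needed to reach the generalized Nash equilibrium from distance $D$ in time $T$. For condition number $\kappa$, the optimal mean or root-mean-square input has order $DT^{-1}\sqrt{1+\log\kappa}$ if $r=1$ and $DT^{-r}\kappa^{r-3/2}$ if $r\ge2$. For potential games, $\kappa$ is replaced by $\sqrt\kappa$. The upper bounds are attained by a sampled-data rule that reaches the exact equilibrium by the deadline and, from a feasible start, never violates a constraint. The lower bounds hold for all causal rules, including centralized and randomized ones.

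## I. Introduction

In power networks and robotic teams, a player's strategy is the output of a physical system, and changing it takes control effort. This has motivated Nash equilibrium seeking for Euler–Lagrange systems [2] and multi-integrators [3]. With coupled constraints, the target is a generalized Nash equilibrium (GNE). GNE seeking for multi-integrators was studied in [4], and recently in [5] with feasibility enforced during the transient. For players without higher-order dynamics, linear convergence [6] and convergence in a prescribed time [7] are available.

Cai, Xiao and Wei [1] formulated aggregative games of multi-integrators with nonlinear aggregators and both kinds of constraints. Their design has two features that lead to our question. First, each player evaluates its gradient and its contribution to the aggregator at the strategy it actually plays, so it must move in order to learn. Second, the aggregator is estimated on an arbitrarily fast time scale, which leaves the physical agents as the slow part of the loop. How fast can such agents reach the GNE, and how does the answer depend on their order?

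A convergence rate does not answer this, because a continuous-time rule can be sped up by enlarging its input. Time must be measured against effort. Reaching a *known* target at distance $D$ in time $T$ takes an input of size $DT^{-r}$; see [8] for general linear systems. For an unknown target, oracle complexity [9], [10] counts gradient evaluations but ignores the motion between them. The continuous-time lower bounds of [11] concern a class of time-normalized differential equations. The closest work is [12], on path length, which is the effort of a single integrator. It shows that gradient flow and gradient descent have length $O(D\sqrt\kappa)$ on strongly convex functions, and worst-case length $\Theta(D\sqrt{\log\kappa})$ on quadratics. To our knowledge, the optimal effort over all rules has not been determined for any $r$.

This paper shows that the optimal effort has order $DT^{-r}\Psi$, where $\Psi$ is given in Table I.

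**Table I. The factor $\Psi$**

| | $r=1$ | $r\ge2$ |
|---|---|---|
| Strongly monotone games | $\sqrt{1+\log\kappa}$ | $\kappa^{r-3/2}$ |
| Strongly monotone potential games | $\sqrt{1+\log\kappa}$ | $\kappa^{r/2-3/4}$ |

Thus not knowing the game costs single integrators very little, while it costs a power of $\kappa$ as soon as the agents have inertia. The contributions are the following.

1) We design a rule with effort $O(DT^{-r}\Psi)$ that brings the agents to rest at the exact GNE by time $T$. The constant does not depend on the number of players, the dimension or the constraints. No constraint qualification is needed.

2) We prove that every causal rule needs effort of this order, even to come within $D/6$ of the GNE.

3) It follows that constraints, and their satisfaction along the whole trajectory, do not change the order of the worst-case effort.

The design borrows from the proximal point method [13], reflected gradients [14], Nesterov's acceleration [10] and decreasing regularization [15]. The new step is to bound the *second* differences of the iterates, and to show that these control both the input and the tracking error of a feasible trajectory. The lower bounds use chains of hidden directions with dead zones, as in [16], [17]. The relation between the length of a chain and the width of its dead zones also appears for ball oracles [18]. We convert such chains into bounds on physical effort.

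Section II formulates the problem. Section III designs and analyzes the rule. Section IV proves a general lower bound, and Section V applies it to three examples. Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $y[\iota]$ is the $\iota$th scalar coordinate of $y$, and $\mathbf e_\iota$ is the corresponding unit vector. $P_X$ and $N_X$ are the projection onto and the normal cone of a closed convex set $X$. For sequences, $\Delta z_k=z_k-z_{k-1}$. We write $t_+=\max\{t,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $r$.

## II. Problem formulation

### A. Aggregative games

We use the model of [1]. Player $i\in\{1,\dots,N\}$ has a strategy set $\Omega_i\subseteq\mathbb R^n$ and a cost $J_i(y_i,\sigma(y))$, where $\sigma(y)=\sum_i\varphi_i(y_i)\in\mathbb R^m$ is the aggregator. Its dynamics are

$$x_i^{(r)}=u_i,\qquad y_i=P_{\Omega_i}(x_i),\qquad r\ge1. \tag{1}$$

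Let $\Omega=\prod_i\Omega_i$, $C=\{y:\sum_iA_iy_i=d\}$ and $X=\Omega\cap C$. The pseudo-gradient $F(y)$ stacks the gradients of the functions $y_i\mapsto J_i(y_i,\sigma(y))$.

**Assumption 1.** Each $\Omega_i$ is closed and convex, and $X\ne\emptyset$. On $\Omega$, each $J_i(y_i,\sigma(y))$ is convex and continuously differentiable in $y_i$.

**Assumption 2.** On $\Omega$, $F$ is $\omega$-strongly monotone and $\theta$-Lipschitz, where $0<\omega\le\theta$.

Put $\kappa=\theta/\omega$ and $M=F+N_X$. There is a unique $y^*\in X$ with $0\in M(y^*)$ [19, Theorem 2.3.3]. As in [1], "the GNE" means this variational equilibrium. For $c\in X$, let $R(c)=\operatorname{dist}(0,M(c))$. The game is a *potential game* if $F=\nabla f$ on $\Omega$. In that case $y^*$ minimizes $f$ on $X$.

**Assumption 3.** The agents start at rest at a point $x_0\in\Omega$ with $\|x_0-y^*\|\le D$.

Here "at rest" means that the derivatives of orders $1,\dots,r-1$ vanish.

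### B. Strategy-updating rules and their effort

Fix the dimensions, the constraints, $x_0$, $\omega$, $\theta$, $D$ and a deadline $T>0$. Two games *agree at* $y$ if each $y_i$ has a neighborhood on which they have the same $\varphi_i$, and the same $J_i(\cdot,\eta)$ for every $\eta\in\mathbb R^m$.

**Definition 1.** A *rule* on a family of games assigns to each game $G$ an integrable input $u_G$ on $[0,T]$, with output $y_G$, subject to the following condition. If $G'$ agrees with $G$ at $y_G(t')$ for all $t'\le t$, then $u_{G'}=u_G$ almost everywhere on $[0,t]$. A *randomized rule* is a rule drawn at random, independently of the game.

The *effort* of an input is

$$U_p=\Big(\frac1T\int_0^T\|u(t)\|^p\,dt\Big)^{1/p},\qquad 1\le p\le2.$$

Thus $TU_1$ is the fuel, $TU_2^2$ is the energy, and $U_1\le U_p\le U_2$.

**Remark 1.** Definition 1 allows unlimited memory, computation and communication, derivatives of all orders, and arbitrary estimates $\eta$ of the aggregator. On smooth games it includes the rules of [1] for all gains and time scales. It excludes evaluating a player's functions away from its own played strategy, as in the designs of [3]–[5], which use a combination of the position and its derivatives. With unrestricted access of that kind, the players could compute $y^*$ before moving.

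## III. GNE seeking for multi-integrator agents

The rule is a sequence of rest-to-rest *stages*, each of which approximately solves a regularized game. Set

$$s=\frac{r+1}2,\qquad \Gamma=18r^2(r+1)^2,\qquad \gamma=\frac1{24\Gamma\theta}.$$

A stage has a starting point $c\in X$, a weight $\lambda\in(0,\theta]$, a number of samples $L\ge1$ and a sampling period $h$. Write $F_\lambda(y)=F(y)+\lambda(y-c)$. There are two versions:

- the *general version*, with $K=\kappa$, $\epsilon=\gamma\lambda$ and $\beta=0$;
- the *potential version*, with $K=\sqrt\kappa$, $\epsilon=\sqrt{\gamma\lambda/2}$ and $\beta=1/(1+2\epsilon)$.

In both, $\epsilon\le1/4$ and $(1+\epsilon)^r\le2$.

Measure time from the start of the stage. The players keep an auxiliary sequence $z_k$, with $z_k=c$ for $k\le0$ and $z_k=z_L$ for $k>L$. Let $v_k=\Delta z_k$ and $a_k=\Delta v_k$, and let $q_k=y((k-1)h)$ be the played profile. The updates are

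$$z_k=P_X\big(z_{k-1}+\beta v_{k-1}-\gamma F_\lambda(q_k)\big),\qquad 1\le k\le L, \tag{2}$$

$$p_k=P_X(z_k+sv_k),\qquad k\in\mathbb Z, \tag{3}$$

$$u(t)=h^{-r}\Delta^rp_k,\qquad (k-1)h\le t<kh,\quad 1\le k\le L+r. \tag{4}$$

The lead $sv_k$ in (3) cancels the lag of the integrators to first order. The first lemma makes this precise. Note that $a_k=0$ unless $1\le k\le L+1$, and put

$$w_k=(1+\epsilon)^{k-1},\qquad S=\sum_{k=1}^{L+1}w_k\|a_k\|^2.$$

**Lemma 1.** A stage moves the agents from rest at $c$ to rest at $z_L$ in time $(L+r)h$, with $x(t)=y(t)\in X$ throughout. Moreover,

$$\sum_{k=1}^Lw_k\|q_k-z_k\|^2\le\Gamma S. \tag{5}$$

If $r\ge2$, then $\int\|u\|^2dt\lesssim h^{1-2r}S$. If $r=1$, then $\int\|u\|dt\le3\sum_k\|v_k\|$.

**Proof:** Let $B$ be the cardinal B-spline of degree $r$, that is, the $(r+1)$-fold convolution of the indicator of $[0,1)$ [20]. It is nonnegative and of class $C^{r-1}$, vanishes outside $(0,r+1)$, and is symmetric about $s$. Its integer translates sum to one, and $B^{(r)}=(-1)^l\binom rl$ on $(l,l+1)$ for $0\le l\le r$. In particular,

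$$\sum_{l=1}^rB(l)=1,\qquad \sum_{l=1}^rlB(l)=s.$$

The curve $x(t)=\sum_kB(t/h-k+1)p_k$ has $r$th derivative (4). It equals $c$ for $t\le0$ and $z_L$ for $t\ge(L+r)h$. It is therefore the trajectory of (1), and it lies in $X$ by convexity.

Let $\pi_k=p_k-z_k-sv_k$. Since $\sum_lB(l)z_{k+l}\in X$, (3) gives

$$\|\pi_k\|\le\Big\|\sum_{l=1}^rB(l)(z_{k+l}-z_k-lv_k)\Big\|\le s\sum_{i=1}^r\|a_{k+i}\|. \tag{6}$$

From $q_k=\sum_lB(l)p_{k-l}$ we obtain

$$q_k-z_k=\sum_{l=1}^rB(l)\big[(z_{k-l}-z_k+lv_k)+s(v_{k-l}-v_k)+\pi_{k-l}\big].$$

Each of the three terms contributes at most $s\sum_{|i|<r}\|a_{k+i}\|$ to the norm. The Cauchy–Schwarz inequality and $w_k\le2w_{k+i}$ now give (5), because $18s^2(2r-1)^2\le\Gamma$.

For $r\ge2$, we have $\Delta^rp=\Delta^{r-2}a+s\Delta^{r-1}a+\Delta^r\pi$. The operator $\Delta$ has norm at most $2$ on $\ell^2$, so (6) yields $\sum_k\|\Delta^rp_k\|^2\lesssim S$. This gives the energy bound. For $r=1$, nonexpansiveness of $P_X$ gives $\|\Delta p_k\|\le2\|v_k\|+\|v_{k-1}\|$. ∎

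The next two lemmas show that (2) dissipates second differences strongly enough to absorb the tracking error (5).

**Lemma 2.** In the general version,

$$S\le18\gamma^2R(c)^2,\qquad \sum_k\|v_k\|\le12R(c)/\lambda,$$

$$\operatorname{dist}\big(0,M(z_L)+\lambda(z_L-c)\big)^2\le2(1+\epsilon)^{-L}R(c)^2.$$

**Proof:** For $1\le k\le L$, put

$$e_k=\gamma\big(F_\lambda(z_k)-F_\lambda(q_k)\big),\qquad g_k=e_k-v_k.$$

By (2), $g_k\in\gamma(F_\lambda+N_X)(z_k)$. Let $g_0=e_0$ be the element of $\gamma M(c)$ of least norm. Strong monotonicity gives $\langle\Delta g_k,v_k\rangle\ge\epsilon\|v_k\|^2$ for $1\le k\le L$. Hence

$$\begin{aligned}\|g_k\|^2-\|g_{k-1}\|^2+\|\Delta g_k\|^2&=2\langle\Delta g_k,e_k-v_k\rangle\\&\le\tfrac12\|\Delta g_k\|^2+2\|e_k\|^2-2\epsilon\|v_k\|^2.\end{aligned}$$

Since $2\|v_k\|^2\ge\|g_k\|^2-2\|e_k\|^2$, it follows that

$$(1+\epsilon)\|g_k\|^2-\|g_{k-1}\|^2+\tfrac12\|\Delta g_k\|^2\le3\|e_k\|^2.$$

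Let $E=\sum_{k=1}^Lw_k\|e_k\|^2$ and $H=\|g_0\|^2+3E$. Multiplying by $w_k$ and summing gives

$$w_{k+1}\|g_k\|^2+\tfrac12\sum_{i=1}^kw_i\|\Delta g_i\|^2\le H,\qquad 1\le k\le L. \tag{7}$$

We have $a_k=e_k-e_{k-1}-\Delta g_k$ for $1\le k\le L$, and $a_{L+1}=g_L-e_L$. By (7),

$$S\le3\big[E+(\|g_0\|^2+2E)+2H\big]=9H.$$

The map $F_\lambda$ is $2\theta$-Lipschitz, so (5) gives $E\le4\gamma^2\theta^2\Gamma S\le H/6$. Thus $H\le2\|g_0\|^2=2\gamma^2R(c)^2$. Together with (7), this proves the first and third claims. The second follows from $\|v_k\|\le\|g_k\|+\|e_k\|\le2\sqrt{H/w_k}$ and $\sum_{k\ge1}w_k^{-1/2}\le4/\epsilon$. ∎

**Lemma 3.** For a potential game, let $\hat c$ minimize $\Phi=f+\frac\lambda2\|\cdot-c\|^2$ on $X$, and put $E_k=\gamma(\Phi(z_k)-\Phi(\hat c))$. In the potential version,

$$S\le18E_0,\qquad E_L\le3(1+\epsilon)^{-L}E_0.$$

**Proof:** Let $1\le k\le L$, $\delta_k=\|q_k-z_k\|$ and $g_k=\beta v_{k-1}-v_k$. For $y\in X$, smoothness and strong convexity give

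$$\Phi(z_k)-\Phi(y)\le\langle F_\lambda(q_k),z_k-y\rangle+\theta\delta_k^2-\tfrac\lambda2\|y-q_k\|^2.$$

By (2), $\gamma\langle F_\lambda(q_k),z_k-y\rangle\le\langle g_k,z_k-y\rangle$. Also, $\|y-q_k\|^2\ge\frac12\|y-z_k\|^2-\delta_k^2$. Therefore

$$\gamma\big(\Phi(z_k)-\Phi(y)\big)\le\langle g_k,z_k-y\rangle-\tfrac{\epsilon^2}2\|z_k-y\|^2+\tfrac32\gamma\theta\delta_k^2. \tag{8}$$

Write $\tilde z_k=z_k-\hat c$ and $\bar v_k=v_k+\epsilon\tilde z_k$. Add (8) at $y=z_{k-1}$ to $\epsilon$ times (8) at $y=\hat c$. This yields

$$(1+\epsilon)E_k-E_{k-1}\le\langle g_k,\bar v_k\rangle-\tfrac{\epsilon^3}2\|\tilde z_k\|^2+2\gamma\theta\delta_k^2.$$

The choice of $\beta$ gives $g_k=-\beta(\Delta\bar v_k+\epsilon v_k)$. Consequently,

$$-\tfrac2\beta\langle g_k,\bar v_k\rangle=(1+\epsilon)\|\bar v_k\|^2-\|\bar v_{k-1}\|^2+\|a_k+\epsilon v_k\|^2+\epsilon\|v_k\|^2-\epsilon^3\|\tilde z_k\|^2.$$

We have $\|a_k+\epsilon v_k\|^2+\epsilon\|v_k\|^2\ge\|a_k\|^2/(1+\epsilon)$ and $2/3\le\beta\le1$. Thus $H_k=E_k+\frac\beta2\|\bar v_k\|^2$ satisfies

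$$(1+\epsilon)H_k-H_{k-1}+\tfrac14\|a_k\|^2\le2\gamma\theta\delta_k^2.$$

Multiplying by $w_k$, summing and using (5), we get

$$Z:=w_{L+1}H_L+\tfrac14\sum_{k=1}^Lw_k\|a_k\|^2\le H_0+S/12.$$

Strong convexity gives $\epsilon^2\|\tilde z_k\|^2\le E_k$. Hence $H_0\le\frac32E_0$ and

$$\|a_{L+1}\|^2=\|v_L\|^2\le2\|\bar v_L\|^2+2E_L\le6H_L.$$

It follows that $S\le6Z$, and then $Z\le2H_0\le3E_0$. Both claims follow. ∎

We now assemble the complete rule. During $[0,T/2]$, the agents move along the segment from $x_0$ to

$$c_0=P_X\big(x_0-F(x_0)/\theta\big).$$

They do so by applying (4) for $r$ periods of length $T/(2r)$, with $p_k=x_0$ for $k\le0$ and $p_k=c_0$ for $k\ge1$.

They then run stages $j=0,1,\dots$, where stage $j$ starts at $c_j$ and ends at $c_{j+1}$. With $j_0=\lceil\log_2\kappa\rceil$, its parameters are

$$\lambda_j=\max\{2^{-j}\theta,\omega\},\qquad \zeta_j=\frac1{32(1+(j_0-j)_+)^2},\qquad h_j=\frac{T_j}{L_j+r}.$$

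Here $L_j$ is the least integer with $3(1+\epsilon_j)^{-L_j}\le\zeta_j^2$. The durations $T_j$ are proportional to $(1+|j-j_0|)^{-2}$ and sum to $T/2$. The potential version is used for potential games with $r\ge2$, and the general version otherwise. For $r=1$, the timing is adjusted in the last step of the proof below.

**Theorem 1.** Under Assumptions 1–3, the rule brings the agents to rest at $y^*$ by time $T$, and

$$U_2\lesssim DT^{-r}\Psi.$$

The state stays in $\Omega$, and it stays in $X$ if $x_0\in X$. For $r=1$, the same bound holds for $\sup_t\|u(t)\|$.

**Proof:** The invariance claims follow from Lemma 1. Put $D_j=\|c_j-y^*\|$. Since $y^*=P_X(y^*-F(y^*)/\theta)$, we have $D_0\le2D$ and $\|c_0-x_0\|\le3D$. The initial move therefore has $\|u\|\lesssim DT^{-r}$. Moreover,

$$\theta(x_0-c_0)-F(x_0)+F(c_0)\in M(c_0),$$

so $R(c_0)\le6\theta D$.

Define $Q_j=R(c_j)/\lambda_j$ in the general version, and $Q_j=\sqrt{2(f(c_j)-f(y^*))/\lambda_j}$ in the potential version. Let $S_j$ be the value of $S$ in stage $j$. We first show that

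$$S_j\le18\epsilon_j^2Q_j^2,\qquad D_j+Q_j\lesssim D\,(3/4)^{(j-j_0)_+}. \tag{9}$$

*1) General version.* The first bound is Lemma 2. That lemma also provides a vector $e$ with $\|e\|\le\zeta_jQ_j$ such that $b=c_j+e-c_{j+1}$ satisfies $\lambda_jb\in M(c_{j+1})$. Since $\lambda_j\le2\lambda_{j+1}$ and $M$ is strongly monotone,

$$Q_{j+1}\le2\|b\|,\qquad \langle b,c_{j+1}-y^*\rangle\ge(\omega/\lambda_j)D_{j+1}^2.$$

Let $V_j=D_j^2+Q_j^2/8$. Expanding $\|b+c_{j+1}-y^*\|^2$ gives

$$\Big(1+\frac{2\omega}{\lambda_j}\Big)D_{j+1}^2+\frac14Q_{j+1}^2\le(D_j+\zeta_jQ_j)^2\le(1+8\zeta_j^2)V_j. \tag{10}$$

The left side is at least $V_{j+1}+Q_{j+1}^2/8$. As $V_0\lesssim D^2$ and $\sum_{j<j_0}\zeta_j\le1$, we obtain $V_j\lesssim D^2$ for $j\le j_0$. Summation then gives

$$\sum_{j\le j_0}Q_j^2\lesssim D^2. \tag{11}$$

For $j\ge j_0$ we have $\lambda_j=\omega$, so (10) gives $V_{j+1}\le\frac9{16}V_j$. This proves (9).

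*2) Potential version.* Convexity gives $f(c_0)-f(y^*)\le R(c_0)D_0$, so $Q_0\le5D$. In stage $j$, we have $\Phi(c_j)-\Phi(\hat c)\le\lambda_jQ_j^2/2$. Lemma 3 gives the first bound in (9), and

$$\Phi(c_{j+1})-\Phi(\hat c)\le\lambda_j\zeta_j^2Q_j^2/2.$$

By strong convexity, $\|c_{j+1}-\hat c\|\le\zeta_jQ_j$. Since $\lambda_j(c_j-\hat c)\in M(\hat c)$, strong monotonicity gives $\|\hat c-y^*\|\le\lambda_jD_j/(\lambda_j+\omega)$. Using also $f\le\Phi$ and $\Phi(\hat c)\le\Phi(y^*)$, we find

$$D_{j+1}\le\frac{\lambda_j}{\lambda_j+\omega}D_j+\zeta_jQ_j,\qquad Q_{j+1}^2\le2(D_j^2+\zeta_j^2Q_j^2).$$

Because $\lambda_j/(\lambda_j+\omega)\ge1/2$, the quantity $W_j=\max\{D_j,Q_j/4\}$ satisfies

$$W_{j+1}\le\frac{\lambda_j}{\lambda_j+\omega}(1+8\zeta_j)W_j.$$

The partial products of these factors over $j<j_0$ are bounded by an absolute constant, and each later factor equals $5/8$. This proves (9).

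*3) Effort for $r\ge2$.* The parameters satisfy

$$\epsilon_j^{-1}\lesssim K\,2^{-(j_0-j)_+/2},\qquad h_j^{-1}\lesssim\frac{(1+|j-j_0|)^3}{T\epsilon_j}. \tag{12}$$

By Lemma 1 and (9), the energy of stage $j$ is at most a constant times

$$T^{1-2r}(1+|j-j_0|)^{6r-3}\,\epsilon_j^{3-2r}Q_j^2.$$

Since $2r-3\ge1$, (12) supplies geometric decay in $|j-j_0|$ for $j<j_0$, and (9) supplies it for $j>j_0$. Summing over $j$ gives

$$\int_0^T\|u\|^2dt\lesssim D^2T^{1-2r}K^{2r-3},$$

which is the required bound. In particular, $u$ is integrable, so $x\in C^{r-1}[0,T]$. At the ends of the stages the agents are at rest at $c_j$, and $c_j\to y^*$. By continuity, they are at rest at $y^*$ at time $T$.

*4) Effort for $r=1$.* Here $q_k=p_{k-1}$, so the path is a polygon that does not depend on the timing. By Lemmas 1 and 2, its length is at most $3D+36\sum_jQ_j$. By (9), (11) and the Cauchy–Schwarz inequality, this is at most a number $\Lambda$ equal to an absolute constant times $D\sqrt{1+\log\kappa}$.

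Traverse an edge of length $\ell$ and nominal period $h$ in time $(h+T\ell/\Lambda)/2$. The total time is at most $T$, and the speed is at most $2\Lambda/T$. The path ends at $y^*$, where the agents remain. ∎

**Remark 2.** The only nonlocal operations are the evaluations of $\sigma$ and $P_X$. Theorem 1 treats them as instantaneous, in the spirit of the fast time scale in [1]. If the constraint data are shared, each can be done exactly with $N-1$ rounds of flooding on any strongly connected digraph. If they are private and $C$ meets the relative interior of $\Omega$, the $i$th block of $P_X(z)$ is $P_{\Omega_i}(z_i-A_i^T\mu)$, where $\mu$ solves $\sum_iA_iP_{\Omega_i}(z_i-A_i^T\mu)=d$. This is a multiplier coordination problem, which involves neither the costs nor any motion.

**Remark 3.** For $r\ge2$ the rule does not use $D$. For every $r$, (9) and the choice of $L_j$ show that stopping after finitely many stages gives accuracy $\delta D$, $0<\delta<1$, with $O(K\log(2/\delta))$ gradient samples. The rule thus keeps the sample count of optimal first-order methods.

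## IV. Lower bounds for multi-integrator agents

This section considers games that reveal their equilibrium one coordinate at a time. A coordinate becomes visible only after the previous one has been physically moved through a dead zone.

Let $\nu\ge1$ be an integer, $\alpha=D/\sqrt\nu$ and $0<\rho\le\alpha/4$. Take

$$n=\nu^{2r+5},\qquad \Omega=[-\alpha,\alpha]^{Nn},\qquad x_0=0,$$

with no coupled constraint ($A_i=0$, $d=0$). Choose disjoint blocks $\mathcal B_1,\dots,\mathcal B_\nu$ of $\nu^{2r+4}$ coordinates each. For $I=(I_1,\dots,I_\nu)\in\prod_j\mathcal B_j$, write $\xi_j=y[I_j]$.

**Definition 2.** A *$(\nu,\rho)$-chain* is a family of games $G^{I,k}$, $1\le k\le\nu$, that satisfy Assumptions 1–3 and the following conditions.

- (C1) $G^{I,k}$ depends on $I$ only through $I_1,\dots,I_k$.
- (C2) $G^{I,k}$ agrees with $G^{I,\nu}$ at every $y$ with $|\xi_j|\le\rho$ for all $j\ge k$.
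- (C3) The GNE of $G^{I,\nu}$ has $\xi_j\ge\alpha/2$ for all $j$.

**Lemma 4.** Suppose that, on every game of a $(\nu,\rho)$-chain, a randomized rule achieves $\|y(T)-y^*\|\le D/6$ with probability at least $1/2$. Then, on some game of the chain,

$$\mathbb E\,U_1\ge2^{-r-3}\rho\,\nu^rT^{-r}.$$

**Proof:** Let $\bar k=\lceil\nu/2\rceil$ and $W=\rho\bar k^rT^{1-r}/8$. Suppose, for a contradiction, that $\mathbb E\int_0^T\|u\|dt<W$ on every game. Draw $I$ uniformly and independently of the rule, and let $u^k$ be the input on $G^{I,k}$.

*1) Hidden coordinates receive little input.* For $j>k$, (C1) shows that $I_j$ is independent of $u^k$. The Cauchy–Schwarz inequality over $\mathcal B_j$ gives $\mathbb E\int_0^T|u^k[I_j]|dt\le W/\nu^{r+2}$. By Markov's inequality and a union bound over at most $\nu^2/2$ pairs, with probability at least $7/8$,

$$\int_0^T|u^k[I_j]|\,dt\le\tfrac12\rho T^{1-r}\qquad\text{for all }1\le k<j\le\nu. \tag{13}$$

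With probability at least $3/8$, (13) holds and the rule also succeeds on $G^{I,\nu}$. Fix such an outcome. Let $u=u^\nu$, and let $x$ be the corresponding trajectory.

*2) The coordinates must be moved in turn.* Put $t_0=0$ and

$$t_k=\inf\{t:\ \max_{j\ge k}|x(t)[I_j]|\ge\rho\},\qquad 1\le k\le\bar k.$$

The projection in (1) gives $|y[\iota]|\le|x[\iota]|$. If $|x(T)[I_j]|<\rho$ for all $j\ge\bar k$, then (C3) would give

$$\|y(T)-y^*\|\ge\tfrac\alpha4\sqrt{\nu/2}>D/6.$$

Hence $t_0\le t_1\le\dots\le t_{\bar k}\le T$.

By (C2) and Definition 1, $u=u^k$ almost everywhere on $[0,t_k]$. Thus (13) implies

$$\int_0^{t_k}|u[I_j]|\,dt\le\tfrac12\rho T^{1-r},\qquad 0\le k\le\bar k,\quad j>k, \tag{14}$$

the case $k=0$ being trivial. Since the agents start at rest at the origin,

$$|x(t)[\iota]|\le\int_0^t(t-t')^{r-1}|u(t')[\iota]|\,dt'. \tag{15}$$

Let $1\le k\le\bar k$. By (14) and (15), $|x(t_k)[I_j]|\le\rho/2$ for $j>k$. Therefore $|x(t_k)[I_k]|=\rho$. Split (15) for this coordinate at $t_{k-1}$, and apply (14) with index $k-1$. The result is

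$$\frac\rho2\le(t_k-t_{k-1})^{r-1}\int_{t_{k-1}}^{t_k}\|u\|\,dt.$$

In particular, $t_k>t_{k-1}$. Summing and using Jensen's inequality gives

$$\int_0^T\|u\|\,dt\ge\frac\rho2\sum_{k=1}^{\bar k}(t_k-t_{k-1})^{1-r}\ge\frac\rho2\bar k^rT^{1-r}=4W.$$

The expected fuel on $G^{I,\nu}$, averaged over $I$, is thus at least $3W/2$. This is a contradiction. ∎

## V. Examples

We construct three chains, which match the entries of Table I. Assume for now that $\kappa\ge17$.

The first two examples use $\rho=\alpha/(16\nu)$ and a smooth function $\psi$ with

$$0\le\psi'\le1,\qquad \psi=0\ \text{ on }(-\infty,3\rho],\qquad \psi(t)\ge t-4\rho.$$

Such a function is obtained by mollifying $(t-7\rho/2)_+$. It satisfies $0\le\psi(t)\le t_+$.

### A. A game with a nonlinear aggregator

Let $N\ge2$, $\nu=\lfloor\kappa/8\rfloor$, $b=(\theta-\omega)/2$ and $m=Nn$. Give the odd blocks to player 1 and the even blocks to player 2. Define $G^{I,k}$ by

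$$\sigma(y)=\alpha\mathbf e_{I_1}+\sum_{j<k}\psi(\xi_j)\mathbf e_{I_{j+1}},\qquad J_i(y_i,\eta)=\frac{\omega+b}2\|y_i\|^2-b\langle y_i,\eta^{(i)}\rangle,$$

where $\eta^{(i)}$ is the part of $\eta$ in the coordinates of player $i$. The terms with odd $j$ form $\varphi_1$, the remaining terms form $\varphi_2$, and all other $\varphi_i$ vanish.

Since $\sigma(y)^{(i)}$ does not depend on $y_i$, each cost is a convex quadratic in $y_i$, and

$$F(y)=(\omega+b)y-b\sigma(y).$$

The map $\sigma$ is nonexpansive, so Assumption 2 holds. Condition (C1) is clear, and (C2) follows from the dead zone of $\psi$.

Let $\tau=b/(\omega+b)=1-2/(\kappa+1)$. The zero of $F$ has $\xi_1=\tau\alpha$ and $\xi_{j+1}=\tau\psi(\xi_j)$ for $j<k$, and its other coordinates vanish. All its coordinates lie in $[0,\alpha]$, so it is the GNE and has norm at most $D$. For $k=\nu$, we have $\xi_{j+1}\ge\xi_j-4\rho-2\alpha/\kappa$. Hence

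$$\xi_j\ge\alpha-4\nu\rho-2\nu\alpha/\kappa\ge\alpha/2,$$

which is (C3).

### B. A potential game for agents with inertia

In this example and the next, all blocks belong to player 1, and $\sigma=0$. The potential has the form $f(y)=\sum_if_i(y_i)$, and $J_i=f_i$.

Let $\nu=\lfloor\sqrt{\kappa-1}/4\rfloor$, $b=(\theta-\omega)/4$ and $\bar\psi(t)=\int_0^t\psi$. Define $G^{I,k}$ by

$$f(y)=\frac\omega2\|y\|^2+b\Big[\frac12(\xi_1-\alpha)^2+\sum_{j<k}\bar\psi(\xi_j-\xi_{j+1})\Big].$$

The eigenvalues of the Hessian of the bracket lie in $[0,4]$, so Assumptions 1 and 2 hold. Condition (C1) is clear. At the points in (C2), $|\xi_j-\xi_{j+1}|\le2\rho<3\rho$ for $j\ge k$, so (C2) holds too.

Clipping every coordinate to $[0,\alpha]$ does not increase $f$. The unconstrained minimizer therefore lies in $[0,\alpha]^{Nn}$ and is the GNE. It is supported on $I_1,\dots,I_k$, so its norm is at most $D$. For $k=\nu$, summing the stationarity equations gives

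$$b(\alpha-\xi_1)=\omega\sum_l\xi_l,\qquad b\,\psi(\xi_j-\xi_{j+1})=\omega\sum_{l>j}\xi_l.$$

Both right sides are at most $\omega\nu\alpha$. Hence

$$\xi_j\ge\alpha-4\nu\rho-\omega\nu^2\alpha/b\ge\alpha/2,$$

which is (C3).

### C. A potential game for single integrators

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Let $c_\chi\ge1$ bound $|\chi'|$ and $|\chi''|$, and put

$$b_j=\tfrac23\theta\,(4c_\chi+16c_\chi^2)^{1-j}.$$

Let $\nu$ be the largest integer with $b_\nu\ge2\omega$, so that $\nu\gtrsim1+\log\kappa$. Take $\rho=\alpha/4$. Let $\Sigma$ be the diagonal matrix with entries $b_j$ on $\mathcal B_j$ and $b_1$ outside the blocks. Define $G^{I,k}$ by

$$f(y)=\tfrac12y^T\Sigma y-\alpha b_1\xi_1-\sum_{j<k}\alpha b_{j+1}\xi_{j+1}\chi(\xi_j/\alpha).$$

Consider a direction $v$, and write $v_j=v[I_j]$. On $\Omega$, the second derivative of the $j$th summand along $v$ has absolute value at most

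$$b_{j+1}c_\chi\big(2|v_jv_{j+1}|+v_j^2\big)\le\tfrac14b_{j+1}v_{j+1}^2+\tfrac14b_jv_j^2.$$

Thus $\frac12\Sigma\preceq\nabla^2f\preceq\frac32\Sigma$ on $\Omega$, and Assumptions 1 and 2 hold. The gradient vanishes at $\alpha\sum_{j\le k}\mathbf e_{I_j}$, which gives Assumption 3 and (C3). Condition (C1) is clear, and (C2) holds because $\rho<\alpha/3$.

These examples give the converse of Theorem 1.

**Theorem 2.** Let $r\ge1$, $N\ge2$, $0<\omega\le\theta$ and $D,T>0$, and choose either row of Table I. There is a finite family of games in that class, with smooth data and satisfying Assumptions 1–3, for which the following holds. If a randomized rule achieves $\|y(T)-y^*\|\le D/6$ with probability at least $1/2$ on each game, then on one of them

$$\mathbb E\,U_1\gtrsim DT^{-r}\Psi.$$

Consequently, for every $p\in[1,2]$, the optimal worst-case effort $U_p$, over all dimensions and constraints, has order $DT^{-r}\Psi$.

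**Proof:** Suppose $\kappa\ge17$. In Examples A and B, $\rho\nu^r=D\nu^{r-3/2}/16$, with $\nu\gtrsim\kappa$ and $\nu\gtrsim\sqrt\kappa$, respectively. Lemma 4 gives the two bounds for $r\ge2$. In Example C, $\rho\nu=D\sqrt\nu/4$, which gives the bound for $r=1$ in both classes.

If $\kappa<17$, then $\Psi\lesssim1$. Apply Lemma 4 with $\nu=1$, $\rho=D/4$ and $f(y)=\frac\omega2\|y-D\mathbf e_{I_1}\|^2$.

The last assertion follows from Theorem 1 and $U_1\le U_p\le U_2$. ∎

**Remark 4.** Equivalently, under a budget $U_2\le\bar U$, the least worst-case deadline has order $(D\Psi/\bar U)^{1/r}$. For double integrators it is $\kappa^{1/4}\sqrt{D/\bar U}$, or $\kappa^{1/8}\sqrt{D/\bar U}$ in potential games. As $r$ grows, the exponent $1-3/(2r)$ of $K$ approaches $1$, the exponent of classical oracle complexity.

**Remark 5.** Like other dimension-free lower bounds, Theorem 2 uses a dimension that grows with $\kappa$, here polynomially. It also bounds the peak input from below, and for $r=1$ Theorem 1 matches that bound. For $r\ge2$, (9), (12) and the proof of Lemma 1 give only $\sup_t\|u(t)\|\lesssim DT^{-r}K^{r-1}$. We do not know whether the remaining factor $\sqrt K$ in the peak input can be removed.

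## VI. Conclusions

We have determined the order of the fuel and energy that multi-integrator agents need to reach the GNE of a strongly monotone aggregative game when they learn by playing. The dependence on the condition number is logarithmic for single integrators and polynomial for every higher order. One sampled-data scheme attains all the bounds while keeping the trajectory feasible. The optimal peak input for $r\ge2$, the optimal effort in a fixed dimension, and the effects of noise and communication delay remain open.
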